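# Online EM for Mixed Linear Regression without Stationarity: The Critical Fraction of Missing Information Is (d+2)/(2d+2)

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu and Guo (2024) proved that an online EM algorithm for mixed linear regression (MLR) converges locally when the regressors are asymptotically stationary, ergodic and elliptically distributed and the sub-models are well separated. They asked whether stationarity can be relaxed. We give a sharp answer for the same algorithm, in terms of the fraction $\rho$ of information lost by hiding the labels. For bounded, persistently exciting regressors in $\mathbb R^d$, the algorithm converges locally whenever $\rho<(d+2)/(2d+2)$. For $d\ge3$ and any larger $\rho$, it can fail almost surely. We also determine the worst-case convergence exponent. When a nonlocal version of $\rho$ is below $1/2$, persistent excitation is unnecessary and the least-squares bound $O(\log n/\lambda_n)$ holds. For stationary regressors, we remove the symmetry and separation requirements and find the exact rate.

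## 1. Introduction

In MLR, each observation comes from one of several linear sub-models, and its label is hidden. The model describes heterogeneous populations and systems that switch between operating modes. When data arrive as a stream, a natural estimator keeps one least-squares recursion per sub-model and shares each sample among them according to posterior probabilities. This paper studies the data streams on which this online EM algorithm works.

**Related Works.** Dempster et al. (1977) showed that the local speed of batch EM is governed by the fraction of missing information. Kwon and Caramanis (2020) proved local convergence of batch EM for many well-separated regressions with i.i.d. Gaussian inputs. Recursive EM for independent data was studied by Titterington (1984) and by Cappé and Moulines (2009). In that setting it is classical that step size $1/n$ gives a root-$n$ limit law when less than half of the information is missing.

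The closest work is Liu et al. (2024), which treats dependent regressors and any number of sub-models. Its Theorem 3.1 gives local almost sure convergence. Its Theorem 3.8 bounds the squared error by $O(n^{-1/2+\eta})$ under further conditions. For two sub-models, global convergence is known for stationary ergodic data (Liu et al., 2023). For two symmetric, unbalanced sub-models, Liu et al. (2025) give a different, globally convergent algorithm. Its squared error is $O(n^\kappa/\lambda_{\min}(n))$, where $\kappa>2/3$ and $\lambda_{\min}(n)$ is the least eigenvalue of the Gram matrix.

**Limitations of Existing Work.** The analysis of Liu et al. (2024) uses the ODE method of Ljung (1977) and needs a limiting distribution of the regressors. That distribution must have an elliptical density, and the proof needs a large signal-to-noise ratio. It does not show which of these conditions the algorithm really requires, and its rate has no matching lower bound.

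**Challenges and Contributions.** Without stationarity there is no limiting ODE, and the gain matrices can lag behind the data. We show that this lag can multiply the growth exponent of a natural Lyapunov function by $d+1$, and by no more. Our results are the following.

- For bounded, persistently exciting regressors, the worst-case squared error is $n^{-1+(d+1)(2\rho-1)_++o(1)}$ below the critical value $\rho=(d+2)/(2d+2)$. Above it, convergence can fail. The lower bounds hold for every $d\ge3$.
- Below one half, neither stationarity nor persistent excitation is needed. This covers well-separated models on regions whose radius is proportional to the separation.
- For stationary regressors, local convergence holds at every noise level, with no symmetry. The squared error is $n^{-1+(2\rho-1)_++o(1)}$, and its exact order is $\log\log n/n$ when $\rho<1/2$.

Our Lyapunov function combines the least-squares one (Lai & Wei, 1982; Guo, 1995; Liu et al., 2024) with an entropy term suggested by the divergence view of EM (Amid & Warmuth, 2020; Kunstner et al., 2021). The lower bounds are in the spirit of Pemantle (1990) and Brandière and Duflo (1996). We prove them by resampling one observation and applying a standard invariant-cone argument.

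Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. The supporting lemmas are proved in Appendix A.

## 2. Problem Formulation

### 2.1. Basic Notations

We write $[m]=\{1,\dots,m\}$, $a_+=\max(a,0)$, and $h(a,b)=a\log(a/b)-a+b$. Norms are Euclidean or operator norms, and $\|v\|_A^2=v^\top Av$. For a function $F$ of the regressor and a law $\nu$, we write $F(\nu)=\int F\,d\nu$. Constants $c,C>0$ may change between lines. Asymptotic relations between random quantities hold almost surely, with constants that may depend on the sample path.

### 2.2. Problem Statement

The observations satisfy

$$y_{k+1}=\beta_{z_k}^{*\top}\phi_k+w_{k+1},\qquad k\ge1,$$

where $\phi_k\in\mathbb R^d$, the label $z_k\in[m]$ is hidden, and $m\ge2$. The noise variance $\sigma^2$ is known. The unknown is $\theta^*=(\beta_1^*,\dots,\beta_m^*,\pi_1^*,\dots,\pi_m^*)$, where $\pi^*$ is the law of the label. We put $x=\theta-\theta^*$, with components $\tilde\beta_i$ and $\tilde\pi_i$. Estimates $\theta_n$ are judged by their error exponent

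$$\mathcal E=\limsup_{n\to\infty}\frac{\log\|\theta_n-\theta^*\|^2}{\log n}.$$

Let $R^*_{\min}=\min_{i\ne j}\|\beta_i^*-\beta_j^*\|$ and $\Delta(\phi)=\min_{i\ne j}|(\beta_i^*-\beta_j^*)^\top\phi|/\sigma$. A law $\nu$ with finite second moments is called *separating* if $\int_{\{\Delta>0\}}\phi\phi^\top d\nu>0$. When the $\beta_i^*$ are distinct, every such law with a density is separating.

### 2.3. Assumptions

The first two assumptions are in force throughout.

**Assumption 2.1.** Each $\beta_i^*$ is interior to a known compact convex set $D_i$. Each $\pi_i^*$ is interior to a known compact interval $D_i'\subset[\pi_{\min},1]$, where $\pi_{\min}>0$.

Let $\Theta$ be the product of these sets, and let $d_{\max}=\max_i\max_{\beta\in D_i}\|\beta-\beta_i^*\|$.

**Assumption 2.2.** There are $\sigma$-algebras $\mathcal G_k\subset\mathcal F_k\subset\mathcal G_{k+1}$ such that $\phi_k$ is $\mathcal F_k$-measurable. The pair $(z_k,w_{k+1})$ is $\mathcal G_{k+1}$-measurable, is independent of $\mathcal F_k$, and has law $\pi^*\otimes\mathcal N(0,\sigma^2)$.

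We denote by $\nu_k$ the conditional law of $\phi_k$ given $\mathcal G_k$. Feedback is allowed, and so is the choice $\mathcal G_k=\mathcal F_k$. The regressors are *exogenous* if $\{\phi_k\}$ is independent of $\{(z_k,w_{k+1})\}$.

The next two assumptions are used only where stated.

**Assumption 2.3 (persistent excitation).** Almost surely, $\sum_{k\le n}\|\phi_k\|^4=O(n)$ and $\liminf_n\lambda_{\min}(n^{-1}\sum_{k\le n}\phi_k\phi_k^\top)>0$.

**Assumption 2.4 (stationarity).** Almost surely, $\sum_{k\le n}\|\phi_k\|^4=O(n)$ and the empirical law of $\phi_1,\dots,\phi_n$ converges weakly to a nonrandom separating law $\mu$.

*Remark 2.5.* Assumption 2.4 implies Assumption 2.3. It expresses ergodicity in the form used in Lemma A.1 of Liu et al. (2024), but needs no density or symmetry. Assumption 2.2 makes the label independent of the whole past. Liu et al. state independence from $\phi_k$ only, and use the conditional form in their rate proof.

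### 2.4. Online Projected-EM Algorithm

Define the posterior weights

$$\alpha_i(\theta;\phi,y)=\frac{\pi_i\exp(-(y-\beta_i^\top\phi)^2/2\sigma^2)}{\sum_j\pi_j\exp(-(y-\beta_j^\top\phi)^2/2\sigma^2)}.$$

**Algorithm 1** (Liu et al., 2024). Fix $\theta_1\in\Theta$ and $A_{1,i}>0$. With $\alpha_{k,i}=\alpha_i(\theta_k;\phi_k,y_{k+1})$, set

$$\begin{aligned}
A_{k+1,i}&=A_{k,i}+\alpha_{k,i}\phi_k\phi_k^\top,\\
\beta_{k+1,i}&=\Pi_{D_i}\big[\beta_{k,i}+\alpha_{k,i}A_{k+1,i}^{-1}\phi_k(y_{k+1}-\beta_{k,i}^\top\phi_k)\big],\\
\pi_{k+1,i}&=\Pi_{D_i'}\big[\pi_{k,i}+(\alpha_{k,i}-\pi_{k,i})/k\big].
\end{aligned}$$

Here $A_{k,i}$ is their $P_{k,i}^{-1}$, and $\Pi_{D_i}$ is the projection in the norm $\|\cdot\|_{A_{k+1,i}}$. If $D_i$ is a ball centred at $\beta_i^*$, as in their statement of the algorithm, the Euclidean projection may be used instead. In both cases the projection does not increase $\|\beta-\beta_i^*\|_{A_{k+1,i}}$.

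## 3. Main Results

Fix $\phi$ and draw $y=\beta_z^{*\top}\phi+w$ from the true model. Write $\alpha_i^*=\alpha_i(\theta^*;\phi,y)$ and

$$r_i=\frac{y-\beta_i^{*\top}\phi}{\sigma},\qquad \delta_i=\frac{\tilde\beta_i^\top\phi}{\sigma},\qquad \delta=\max_i|\delta_i|,\qquad \ell_i=\log\frac{\pi_i}{\pi_i^*}+\delta_ir_i-\frac{\delta_i^2}{2}.$$

Let $u_i=\nabla_\theta\ell_i(\theta^*)$ and $\bar u=\sum_i\alpha_i^*u_i$. The *complete* and *missing* information matrices are

$$H(\phi)=\mathbb E\,u_zu_z^\top=\operatorname{diag}\big((\pi_i^*\phi\phi^\top/\sigma^2)_i,\ (1/\pi_i^*)_i\big),\qquad M(\phi)=H(\phi)-\mathbb E\,\bar u\bar u^\top\ge0.$$

The *fraction of missing information* of a law $\nu$ is

$$\rho(\nu)=\inf\{\rho\ge0:M(\nu)\le\rho H(\nu)\}\in[0,1].$$

For large regions we use the nonlocal counterparts

$$K(\theta,\phi)=\sum_i\Big[\tfrac12\pi_i^*\delta_i^2+h(\pi_i^*,\pi_i)\Big],\qquad J(\theta,\phi)=\mathbb E\sum_i(\alpha_i-\alpha_i^*)\ell_i,$$

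$$\rho_\Theta(\nu)=\inf\{\rho\ge0:J(\theta,\nu)\le2\rho K(\theta,\nu)\ \text{for all }\theta\in\Theta\}.$$

Here $K$ is the complete-data Kullback–Leibler divergence, and $J$ is the expected symmetrized divergence between the two posteriors.

### 3.1. Convergence of Algorithm 1 without Stationarity

Put

$$\rho_d=\frac{d+2}{2d+2},\qquad \chi_d(\rho)=-1+(d+1)(2\rho-1)_+ .$$

Then $\chi_d(\rho)<0$ exactly when $\rho<\rho_d$.

**Theorem 3.1.**

*(a) Let $\rho<\rho_d$. Suppose that Assumption 2.3 holds, and that $\|\phi_k\|\le R$ and $\rho(\nu_k)\le\rho$ for all $k$. There is $\epsilon_0=\epsilon_0(\rho,R,\sigma,\theta^*)>0$ such that, if $\operatorname{diam}\Theta\le\epsilon_0$, then almost surely*

$$\theta_n\to\theta^*\qquad\text{and}\qquad\mathcal E\le\chi_d(\rho).$$

*(b) Let $d\ge3$, $1/2<\rho<1$ and $\epsilon>0$. There are a model with $m=3$ and independent, bounded, exogenous regressors with the following properties. The laws $\nu_k$ range over a finite set of separating laws, and $\rho(\nu_k)\le\rho$. For every $\Theta$ and every initial value,*

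$$\mathcal E\ge\min\{\chi_d(\rho)-\epsilon,\,0\}\quad\text{a.s.}$$

*If $\rho>\rho_d$, the example can be chosen so that $\mathbb P(\theta_n\to\theta^*)=0$.*

*Remark 3.2.* The regressors in (b) are persistently exciting, so neither the threshold nor the exponent in (a) can be improved for $d\ge3$. By Theorem 3.6 below, each law in (b) gives local convergence when used alone. The failure comes entirely from switching between them.

Below one half, neither small regions nor bounded regressors are needed. Let $\lambda_n=\lambda_{\min}\big(\sum_{k\le n}\mathbb E[\phi_k\phi_k^\top|\mathcal G_k]\big)$.

**Theorem 3.3.**

*(a) Suppose that $\rho_\Theta(\nu_k)\le\rho<1/2$ for all $k$, and that for some $L>0$ and all unit vectors $v$,*

$$\mathbb E[(v^\top\phi_k)^4|\mathcal G_k]\le L\,\mathbb E[(v^\top\phi_k)^2|\mathcal G_k]<\infty.\tag{1}$$

*Then, with no excitation condition, for every $i\in[m]$,*

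$$\lambda_n\|\tilde\beta_{n+1,i}\|^2+n\,\tilde\pi_{n+1,i}^2+\sum_{k\le n}(\tilde\beta_{k,i}^\top\phi_k)^2=O(\log n)\quad\text{a.s.}$$

*In particular, $\theta_n\to\theta^*$ whenever $\log n=o(\lambda_n)$.*

*(b) Under Assumption 2.3, $\theta_n\to\theta^*$ a.s. provided that $F=J-K$ almost surely satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_{n\le k<(1+a)n}F(\theta,\phi_k)\le0\qquad\text{for all }\theta\in\Theta,\ a>0.\tag{2}$$

Separation of the sub-models makes $\rho_\Theta$ small.

**Proposition 3.4.** *Let $\nu$ have finite second moments, and suppose that $\int(v^\top\phi)^4d\nu\le\kappa(\int(v^\top\phi)^2d\nu)^2$ for all $v$, where $\kappa\ge1$. There is $C_0=C_0(m,\pi_{\min})$ such that, for every $a>0$,*

$$\rho_\Theta(\nu)\le C_0\Big(e^{-a^2/300}+\sup_{\theta\in\Theta}\sqrt{\kappa\,\nu(\Delta<\max\{a,8\delta\})}\Big).\tag{3}$$

*In particular, suppose that $\int\phi\phi^\top d\nu\ge\underline cI>0$, $\int\|\phi\|^4d\nu\le\bar c$, and $\sup_{\|v\|=1}\nu(|v^\top\phi|\le t)\le\psi(t)$ with $\psi(0+)=0$. Then $\rho_\Theta(\nu)\le1/4$ whenever*

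$$R^*_{\min}\ge C_1(\sigma+d_{\max}),\qquad C_1=C_1(m,\pi_{\min},\underline c,\bar c,\psi).\tag{4}$$

*Remark 3.5.* Assumption 3.6 of Liu et al. (2024) gives (1) and these three bounds for every $\nu_k$. Under that assumption and (4), the squared error is therefore $O(\log n/n)$ instead of $O(n^{-1/2+\eta})$. Their Assumption 2.9 (stationarity, ergodicity and symmetry) is not needed.

Persistent excitation may also fail. Take $\mathcal G_k=\mathcal F_k$ and let $\phi_k$ consist of a constant $1$ and any bounded feedback signal. If the intercepts are far enough apart, (3) shows that Theorem 3.3(a) applies, however slowly $\lambda_n$ grows.

### 3.2. Exact Rate of Algorithm 1 under Stationarity

**Theorem 3.6.** *Let Assumption 2.4 hold and put $\rho_*=\rho(\mu)$. Then $\rho_*<1$, and the following hold.*

*(a) For every $\sigma>0$ there is $d_0=d_0(\theta^*,\sigma,\mu,\pi_{\min})>0$ such that $\theta_n\to\theta^*$ a.s. if $d_{\max}\le d_0$. The same conclusion holds for any $\Theta$ with $\rho_\Theta(\mu)\le1/2$.*

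*(b) Almost surely on $\{\theta_n\to\theta^*\}$, we have $\mathcal E\le-1+(2\rho_*-1)_+$. Equality holds if $\rho_*\le1/2$ or if the regressors are exogenous. If $\rho_*<1/2$, then on the same event*

$$0<\limsup_{n\to\infty}\frac{n\|\theta_n-\theta^*\|^2}{\log\log n}<\infty.$$

*Remark 3.7.* In (a), the weights may range over all of $[\pi_{\min},1]$. If $\mu$ has a density, a function $\psi$ as in Proposition 3.4 exists by compactness of the sphere. Thus (a) covers separated models on large regions, the regime treated by Liu et al. (2024), and it also covers arbitrarily noisy models on small regions. For exogenous data, their rate $O(n^{-1/2+\eta})$ holds for all $\eta>0$ exactly when $\rho_*\le3/4$.

## 4. Proof of Main Results

Dividing $y$ and $\beta$ by $\sigma$, we take $\sigma=1$, except in the construction for Theorem 3.1(b). Write $x_k=\theta_k-\theta^*$, $J_k=J(\theta_k,\phi_k)$, $K_k=K(\theta_k,\phi_k)$ and $\bar K_k=\mathbb E[K_k|\mathcal G_k]$. Note that $\theta_k$ is $\mathcal G_k$-measurable, and that $K\asymp\delta^2+\max_i\tilde\pi_i^2$ on $\Theta$.

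We often use the martingale strong law of Chow (1965): if the martingale differences $\zeta_k$ have conditional variances at most $v_k<\infty$, then

$$\sum_{k\le n}\zeta_k=o\Big(\sum_{k\le n}v_k\Big)+O(1)\quad\text{a.s.}\tag{5}$$

### 4.1. Proof of Theorem 3.1

Let $\xi=\bar u-\mathbb E\bar u$, where $\mathbb E\bar u=(0,\mathbf 1)$, and let $v_0=(0,\pi^*)$.

**Lemma 4.1.** *The following hold on $\Theta$. The constants in (i) and (ii) depend only on $m$, $\pi_{\min}$ and $p$.*

*(i) $\alpha_i|r_i|^p\le C(1+|w|+\delta)^p$ for $p\ge1$, and $\alpha_z\ge c\,e^{-(|w|+\delta)^2/2}$.*

*(ii) $0\le J\le CK$. If $\Delta\ge8\delta$, then $J\le CKe^{-\Delta^2/300}$.*

*(iii) As $x\to0$, uniformly for bounded $\phi$, we have $K=(\frac12+o(1))x^\top Hx$, $J=x^\top Mx+o(1)K$, and $\mathbb E\alpha_i\to\pi_i^*$.*

*(iv) $M(\phi)v_0=0$. If $\nu$ is separating, then $\rho(\nu)<1$, and the covariance of $\xi$ under $\phi\sim\nu$ has kernel $\mathbb Rv_0$.*

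Our Lyapunov function is

$$V_k=\sum_i\Big[\tfrac12\|\tilde\beta_{k,i}\|_{A_{k,i}}^2+(k-1)h(\pi_{k,i},\pi_i^*)\Big].$$

**Lemma 4.2.** *There is $C=C(m,\pi_{\min})$ such that, for all $\epsilon>0$ and $\Lambda\ge1$,*

$$V_{n+1}\le\sum_{k\le n}\big[J_k-(1-\epsilon)K_k+CK_k\mathbb I_{\{K_k>\Lambda\}}\big]+O\Big(\log\big(n+\textstyle\sum_{k\le n}\|\phi_k\|^2\big)\Big).$$

***Proof of Theorem 3.1(a).*** We may assume $\rho\ge1/2$. The variable $F_k=x_k^\top(M(\phi_k)-\rho H(\phi_k))x_k$ has nonpositive mean given $\mathcal G_k$. Also $|F_k|\le CK_k$, and $K_k$ is bounded. By (5), $\sum\bar K_k=O(1+\sum K_k)$ and $\sum F_k\le o(\sum K_k)+O(1)$.

Fix $\epsilon>0$ and work on the event $\{\limsup\|x_k\|\le\epsilon_0\}$, where $\epsilon_0$ is small in terms of $\epsilon$. Lemma 4.1(iii) gives $J_k\le F_k+(2\rho+\epsilon)K_k$ for large $k$. Lemma 4.2, with $\Lambda$ above the bound on $K_k$, then yields

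$$V_{n+1}\le(2\rho-1+3\epsilon)\sum_{k\le n}K_k+O(\log n).\tag{6}$$

Let $G_k=I+\sum_{t\le k}\phi_t\phi_t^\top$. By (5),

$$A_{k,i}=\sum_{t<k}\mathbb E[\alpha_{t,i}|\mathcal F_t]\,\phi_t\phi_t^\top+o(k).\tag{7}$$

Lemma 4.1(iii) and persistent excitation give $(1+\epsilon)A_{k,i}\ge\pi_i^*G_k$ for large $k$. Moreover, $h(\pi_i^*,\pi_i)/h(\pi_i,\pi_i^*)\to1$ as $\pi_i\to\pi_i^*$. By the Cauchy–Schwarz inequality, for large $k$,

$$K_k\le(1+\epsilon)\big(\phi_k^\top G_k^{-1}\phi_k+1/k\big)V_k.$$

The coefficients satisfy

$$\sum_{k\le n}\big(\phi_k^\top G_k^{-1}\phi_k+1/k\big)\le\log\det G_n+\log n+1\le(d+1)\log n+O(1).$$

Gronwall's inequality applied to (6) gives

$$V_n=O\big(n^{(d+1)(1+\epsilon)(2\rho-1+3\epsilon)}\log n\big).$$

Since $\rho<\rho_d$, this is $o(n)$ for a small fixed $\epsilon$, which determines $\epsilon_0$. As $V_n\ge cn\|x_n\|^2$, we obtain $x_n\to0$. The argument now applies with every $\epsilon>0$, so $\mathcal E\le\chi_d(\rho)$. □

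For part (b) we linearize along a periodic schedule. Call the regressors *log-periodic* if there are an integer $T\ge2$ and nonrandom separating laws $\mu_t=\mu_{Tt}$, $t>0$, forming a right-continuous step function on $[1,T)$, such that almost surely

$$\sum_{k\le n}\|\phi_k\|^4=O(n),\qquad\sum_{k\le n}f(\phi_k)=\int_0^nf(\mu_t)\,dt+o(n)$$

for all bounded continuous $f$. By truncation, the second relation extends to continuous $f$ of quadratic growth.

Put $\mathsf H(t)=\int_0^tH(\mu_s)\,ds$, and let $\Phi(t,s)$ be the transition matrix of

$$\dot S=M(\mu_t)\,\mathsf H(t)^{-1}S.\tag{8}$$

Then $\Phi(Tt,Ts)=\Phi(t,s)$. Write the spectral radius of $\Phi(T,1)$ as $T^{\gamma_*}$. The discrete counterpart of $S$ is

$$S_k=\mathcal A_kx_k,\qquad\mathcal A_k=\operatorname{diag}\big((A_{k,i})_i,\ ((k-1)/\pi_i^*)_i\big).$$

**Lemma 4.3.** *Let the regressors be log-periodic, and put $b_n=\sqrt{n\log\log n}$. Almost surely on $\{\theta_n\to\theta^*\}$, we have $\|S_n\|\asymp n\|x_n\|$, $\limsup\|S_n\|/b_n>0$, and*

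$$S_{TN}=(\Phi(TN,N)+o(1))S_N+O(b_N),\qquad\max_{N\le n\le TN}\|S_n\|=O(\|S_N\|+b_N).$$

**Lemma 4.4.** *If the regressors are log-periodic and exogenous, and $0<\gamma<\gamma_*$, then $\mathbb P(\theta_n\to\theta^*\text{ and }S_n=O(n^\gamma))=0$.*

***Proof of Theorem 3.1(b).*** Fix $\bar\rho\in(1/2,\rho)$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and take

$$\pi^*=(\tfrac13,\tfrac13,\tfrac13),\qquad\beta_1^*=0,\quad\beta_2^*=e_d,\quad\beta_3^*=e_1.$$

Identify the parameter space with $\mathbb R^3\otimes\mathbb R^{d+1}$. Block $0$ holds the three weights, and block $j\ge1$ holds the $j$th coordinates of the three vectors $\beta_i$. We build a cycle that amplifies the normalized error in each block and passes it to the next. We first analyze the limit $\sigma\to0$.

**Step 1: Limiting information matrices.** A constant diagonal rescaling changes neither $\rho(\cdot)$ nor $\gamma_*$. After such a rescaling, $u_i=\sqrt3\,f_i\otimes(1,r_i\phi)$, where $f_1,f_2,f_3$ is the standard basis of $\mathbb R^3$. Then

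$$H(\phi)=I_3\otimes\operatorname{diag}(1,\phi\phi^\top),\qquad M(\phi)=\mathbb E\sum_{i<j}\alpha_i^*\alpha_j^*(u_i-u_j)(u_i-u_j)^\top.$$

By Lemma 4.1(i) and dominated convergence, a pair whose means stay apart contributes nothing as $\sigma\to0$. We use two limits.

First, for a fixed $\phi=v$, the limit of $M$ is

$$P(v)\otimes\operatorname{diag}(1,vv^\top).$$

Here $P(v)$ is the orthogonal projection onto the vectors that sum to zero on each class of indices with equal $\beta_i^{*\top}v$. Indeed, the posterior becomes uniform on the class of $z$, and on that class all $r_i$ equal one standard normal variable. In particular, $P(v)=0$ for Lebesgue-almost every $v$.

Second, let $\phi=v+\sigma e_1$ with $v_1=v_d>0$. Only the pair $\{2,3\}$ survives, and $r_2-r_3=1$. Reflection about the midpoint of its two means gives, in the limit,

$$\mathbb E[\alpha_2^*\alpha_3^*r_2]=-\mathbb E[\alpha_2^*\alpha_3^*r_3]=\tfrac12\mathbb E[\alpha_2^*\alpha_3^*]>0.$$

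So block $(j,0)$ of the limit of $M$ is $c_0v_j\,ab^\top$, where $a=(0,1,1)^\top$, $b=(0,1,-1)^\top$, and $c_0>0$ is absolute.

**Step 2: The schedule.** A *phase* is specified by a diagonal matrix $G>0$, a vector $v$, and a probability $p\le\bar\rho$ with $p\,vv^\top\le\bar\rho G$. Its law puts mass $p$ at $v$, or at $v+\sigma e_1$ where indicated. The remaining mass is uniform on the centred ellipsoid with second-moment matrix $(G-pvv^\top)/(1-p)$.

This law is bounded and separating. As $\sigma\to0$, its complete information tends to $I_3\otimes\operatorname{diag}(1,G)$, and only the atom contributes missing information. Since $M(\phi)\le H(\phi)$, its limiting fraction is at most $\bar\rho$.

In the limit, $\mathsf H(t)=I_3\otimes\operatorname{diag}(l_0,\dots,l_d)$, where $l_0=t$ and $\dot l_j=G_{jj}$. A phase can therefore move the levels $l_j$ to any prescribed larger values, and these values determine $G$. Start with all levels equal to $1$. Fix a large integer $s$ and a small $q\le\bar\rho/2$. For $j=0,1,\dots,d$ in turn, run two phases.

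- *Stretch $j$.* Multiply $l_j$ by $2s$ and the other levels by $2$. Use $p=\bar\rho$, with $v=0$ if $j=0$ and $v=G^{1/2}e_j$ otherwise.
- *Transfer $j$.* Double all levels, and use $p=q$. If $1\le j<d$, take $v=G^{1/2}(e_j+e_{j+1})$. If $j\in\{0,d\}$, take $v=G^{1/2}(e_1+e_d)$ and put the atom at $v+\sigma e_1$. In these two phases $l_1=l_d$, so $v_1=v_d$.

At the end, all levels equal $T=4^{d+1}s$. Extend the schedule by $\mu_{Tt}=\mu_t$. This agrees with the initial levels, since $\mathsf H(T)=T\mathsf H(1)$ and $\mathsf H(T)-\mathsf H(1)=(T-1)I$.

**Step 3: Growth over one cycle.** Use the coordinates $Z=\mathsf H^{-1/2}S$ in (8). Put $P_0=P(0)$ and $P_j=P(e_j)$.

Stretch $j$ has a block-diagonal transition matrix. It equals $(2s)^{\bar\rho P_j-I/2}$ on block $j$, and is bounded independently of $s$ on the other blocks. After division by $(2s)^{\bar\rho-1/2}$, it converges as $s\to\infty$ to $P_j$ on block $j$ and to zero elsewhere.

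During transfer $j$, $\mathsf H(t)$ is proportional to $t$. The transition matrix is therefore $2^{q\hat M_j-I/2}$, where $\hat M_j$ is the limiting missing information of the atom with $v$ replaced by $G^{-1/2}v$. This replacement preserves the ties because $d\ge3$. The matrix $\hat M_j$ does not depend on $s$.

Block $(j+1,j)$ of this transition matrix, with indices modulo $d+1$, is $2^{-1/2}q(\log2)(N_j+O(q))$, where

$$N_0=c_0ab^\top,\qquad N_j=P(e_j+e_{j+1})\quad(1\le j<d),\qquad N_d=c_0ba^\top.$$

Now $P_1=N_1$ projects onto $(1,-1,0)^\top$, and $P_d=N_{d-1}$ projects onto $(1,0,-1)^\top$. All the other projections, including $P_0$, project onto $\mathbf 1^\perp$. Hence

$$\operatorname{tr}(N_dP_d\cdots N_1P_1N_0P_0)=c_0^2\,(a^\top P_dP_1a)(b^\top P_0b)=c_0^2\cdot\tfrac14\cdot2\ne0.$$

Fix $q$ so small that this trace stays nonzero with the $O(q)$ terms included. Returning from $Z$ to $S$ contributes the factor $T^{1/2}$. Therefore

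$$|\operatorname{tr}\Phi(T,1)|\asymp s^{1/2+(d+1)(\bar\rho-1/2)}\qquad(s\to\infty).$$

Since $T\asymp s$, it follows that $2\gamma_*-2\ge\chi_d(\bar\rho)-o(1)$.

**Step 4: Positive noise.** Choose $\bar\rho$ close to $\rho$, then $s$ large, and finally $\sigma>0$ small. There are finitely many phases, and both $\rho(\cdot)$ and $\gamma_*$ are continuous in their information matrices. So every phase has fraction at most $\rho$, and $2\gamma_*-2>\chi_d(\rho)-\epsilon$, with $\gamma_*>0$.

Draw $\phi_k\sim\mu_k$ independently and exogenously, and let $\mathcal G_k$ be generated by the variables preceding $\phi_k$. Then $\nu_k=\mu_k$, and the strong law shows that the regressors are log-periodic. If $\theta_n\not\to\theta^*$, then $\mathcal E=0$. Otherwise, Lemmas 4.3 and 4.4 give $\mathcal E\ge2\gamma_*-2$ almost surely.

If $\rho>\rho_d$, we can arrange $\gamma_*>1$. Convergence would imply $S_n=O(n)$, so it has probability zero by Lemma 4.4. □

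### 4.2. Proof of Theorem 3.3 and Proposition 3.4

**Lemma 4.5.** *Let Assumption 2.3 hold. Let $F$ be continuous on $\Theta\times\mathbb R^d$, with $|F|\le C(1+\|\phi\|^2)$. If $F$ satisfies (2), then $\sum_{k\le n}F(\theta_k,\phi_k)\le o(n)$. Under Assumption 2.4, every such $F$, whether or not it satisfies (2), obeys*

$$\sum_{k\le n}[F(\theta_k,\phi_k)-F(\theta_k,\mu)]=o(n).$$

*Under either assumption, $V_n\ge cn\|x_n\|^2$ for large $n$, and*

$$V_{n+1}\le\sum_{k\le n}(J_k-K_k)+o(n).\tag{9}$$

***Proof of Theorem 3.3.*** Part (b) follows from Lemma 4.5 with $F=J-K$.

For (a), condition (1) and Jensen's inequality bound the conditional second and fourth moments of $\phi_k$. Hence $\sum_{k\le n}\|\phi_k\|^2=O(n)$ by (5). Since $\Theta$ is bounded, (1) also gives $\mathbb E[K_k^2|\mathcal G_k]\le C\bar K_k$.

The summand in Lemma 4.2 thus has conditional variance $O(\bar K_k)$. Its conditional mean is at most $(2\rho-1+\epsilon+C/\Lambda)\bar K_k$. Choose $\epsilon$ and $\Lambda$ to make this coefficient negative. Then (5) gives $V_{n+1}+c\sum_{k\le n}\bar K_k=O(\log n)$, and one more application gives

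$$V_{n+1}+\sum_{k\le n}K_k=O(\log n).\tag{10}$$

This proves the bounds on the weights and on the prediction errors.

It remains to compare $A_{n+1,i}$ with $\lambda_n$. For a unit vector $v$, let

$$Y_k=\mathbb I_{\{z_k=i,\ |w_{k+1}|\le1\}}\min\{(v^\top\phi_k)^2/L,\,1\}.$$

From $\min(t,1)\ge t-t^2/4$ and (1), we get $\mathbb E[Y_k|\mathcal G_k]\ge c\,\mathbb E[(v^\top\phi_k)^2|\mathcal G_k]$. Since $0\le Y_k\le1$, the process $\exp\sum_{k\le n}(\frac12\mathbb E[Y_k|\mathcal G_k]-Y_k)$ is a supermartingale. So

$$\sum_{k\le n}Y_k\ge c\lambda_n-(d+2)\log n$$

with probability at least $1-n^{-d-2}$. By the Borel–Cantelli lemma, this holds for all large $n$ throughout a $1/n$-net of the sphere with $O(n^d)$ points.

By Lemma 4.1(i),

$$v^\top A_{n+1,i}v\ge c\sum_{k\le n}Y_k\mathbb I_{\{K_k\le1\}}\ge c\sum_{k\le n}(Y_k-K_k).$$

As $\|A_{n+1,i}\|=O(n)$, passing from the net to the sphere costs $O(1)$. Thus $\lambda_{\min}(A_{n+1,i})\ge c\lambda_n-O(\log n)$. Together with (10) and the boundedness of $D_i$, this proves (a). □

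***Proof of Proposition 3.4.*** As a function of $\phi$, $K$ is a nonnegative constant plus a sum of squares of linear forms. Minkowski's inequality gives $\|K\|_{L^2(\nu)}\le\sqrt\kappa\,K(\theta,\nu)$. Apply the second bound of Lemma 4.1(ii) on $\{\Delta\ge\max(a,8\delta)\}$. On the complement, apply the first bound and the Cauchy–Schwarz inequality. This proves (3).

For the second claim, take $\kappa=\bar c/\underline c^2$. Outside a set of measure $m^2\psi(t)$, we have $\Delta>R^*_{\min}t$. Also $\delta\le d_{\max}\|\phi\|$. Under (4) with $C_1t\ge a$, the probability in (3) is therefore at most $m^2\psi(t)+\bar c\,(8/(C_1t))^4$. Choose $a$ large, then $t$ small, then $C_1$ large. □

### 4.3. Proof of Theorem 3.6

Lemma 4.1(iv) gives $\rho_*<1$. The case $\rho_\Theta(\mu)\le1/2$ of (a) follows from Theorem 3.3(b). Steps 1 and 2 treat small $d_{\max}$.

**Step 1: The weights approach the truth.** Put $U(\pi)=\sum_ih(\pi_i^*,\pi_i)$ and $U_k=U(\pi_k)$. Projection does not increase $U$. For $k\ge2$, Taylor's formula gives

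$$kU_{k+1}\le(k-1)U_k+U_k+\sum_i\Big(1-\frac{\pi_i^*}{\pi_{k,i}}\Big)(\alpha_{k,i}-\pi_{k,i})+\frac Ck.$$

Given $\mathcal F_k$, the sum has mean $f(\theta_k,\phi_k)$, where $f$ is bounded and continuous. Let $p_\pi(y)=\sum_i\pi_i\varphi(y-\beta_i^{*\top}\phi)$, with $\varphi$ the standard normal density. When all $\beta_i=\beta_i^*$,

$$f=2-\int p_\pi-\int\frac{p_{\pi^*}^2}{p_\pi}=-\int\frac{(p_\pi-p_{\pi^*})^2}{p_\pi}\le-\frac1m\int(p_\pi-p_{\pi^*})^2.$$

Gaussian densities with distinct means are linearly independent, and $\mu(\Delta>0)>0$. By uniform continuity,

$$f(\theta,\mu)\le-cU(\pi)+\eta\quad\text{on }\Theta,$$

where $c\in(0,1]$ is fixed and $\eta\to0$ as $d_{\max}\to0$. By (5) and Lemma 4.5,

$$nU_{n+1}\le\sum_{k\le n}[(1-c)U_k+\eta]+o(n).$$

Hence $\limsup U_n\le\eta/c$. So $\limsup\|x_n\|$ has a deterministic bound that tends to zero with $d_{\max}$.

**Step 2: Convergence.** Write $H=H(\mu)$, and fix $\epsilon>0$ with $(\rho_*-\frac12)_++\epsilon<\frac12-\epsilon$. By Lemma 4.1(ii), (iii) and dominated convergence, for small $x$,

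$$J(\theta,\mu)-K(\theta,\mu)\le\big((\rho_*-\tfrac12)_++\epsilon\big)\|x\|_H^2.$$

Relation (7) holds whenever $\sum_{k\le n}\|\phi_k\|^4=O(n)$. With Lemma 4.5 and Step 1, it gives $V_n\ge n(\frac12-\epsilon)\|x_n\|_H^2$ for large $n$, provided $d_{\max}$ is small. By (9) and Lemma 4.5, the number $v=\limsup\|x_n\|_H^2$ satisfies

$$(\tfrac12-\epsilon)v\le\big((\rho_*-\tfrac12)_++\epsilon\big)v.$$

Thus $v=0$, which proves (a).

**Step 3: The rate.** The regressors are log-periodic with $T=2$ and $\mu_t=\mu$. The matrix $\Phi(2N,N)=2^{M(\mu)H^{-1}}$ has spectral radius $2^{\rho_*}$, which is also its operator norm for $\|\cdot\|_{H^{-1}}$. By Lemma 4.3,

$$\|S_{2N}\|_{H^{-1}}\le(2^{\rho_*}+o(1))\|S_N\|_{H^{-1}}+O(b_N).$$

Iterate along powers of two and use the maximal bound in Lemma 4.3. This gives $S_n=O(b_n)$ if $\rho_*<1/2$, and $S_n=O(n^{\rho_*+\epsilon})$ for every $\epsilon>0$ otherwise.

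For $\rho_*\le1/2$, the lower bounds follow from $\limsup\|S_n\|/b_n>0$. For $\rho_*>1/2$, they follow from Lemma 4.4 with $\gamma_*=\rho_*$. Since $\|S_n\|\asymp n\|x_n\|$, this proves (b). □

## 5. Conclusion

The fraction of missing information determines how much regularity online EM needs from its regressors. Below one half, logarithmic excitation can suffice. Below $(d+2)/(2d+2)$, bounded persistent excitation suffices. Above that value, stationary data still give local convergence, but switching between stationary regimes can destroy it.

Like the theorem they extend, our convergence results are local and assume a known noise variance. We have not settled the boundary case $\rho=\rho_d$, or whether the threshold is larger when $d\le2$ or $m=2$.

## A. Proof of the Lemmas

### A.1. Proof of Lemma 4.1

(i) Put $\hat r_i=r_i-\delta_i$, so that $|\hat r_z|\le|w|+\delta$. We have

$$\alpha_i\le\min\{1,\ \pi_{\min}^{-1}e^{-(\hat r_i^2-\hat r_z^2)/2}\}.$$

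Either $\hat r_i^2\le2\hat r_z^2$, or $\alpha_i\le\pi_{\min}^{-1}e^{-\hat r_i^2/4}$. Both cases give the first bound. The second holds because the denominator of $\alpha_z$ is at most $m$.

(ii) The difference $\ell_i-\log(\alpha_i/\alpha_i^*)$ does not depend on $i$, so $J\ge0$. Let $\alpha^t$ be the posterior at $\theta^*+tx$, and let $L_i^t=\frac d{dt}\ell_i(\theta^*+tx)$. Differentiating $\alpha^t$ gives

$$J=\int_0^1\mathbb E\sum_{i<j}\alpha_i^t\alpha_j^t(L_i^t-L_j^t)(\ell_i-\ell_j)\,dt.$$

Here $|L_i^t|+|\ell_i|\le C\sqrt K(1+\delta+|r_i|)$, and $\sum_{i<j}\alpha_i^t\alpha_j^t\le1-\alpha_z^t$. The Cauchy–Schwarz inequality and (i) yield

$$J\le CK(1+\delta^2)\sup_t\big(\mathbb E[1-\alpha_z^t]\big)^{1/2}.\tag{11}$$

This gives $J\le CK$ for $\delta\le1$. For $\delta>1$, part (i) gives

$$J\le\mathbb E\sum_i(\alpha_i+\alpha_i^*)|\ell_i|\le C\sqrt K(1+\delta)\le CK.$$

For the second bound we use a good event of the type used by Kwon and Caramanis (2020). Suppose that $\Delta\ge8\delta$ and $|w|\le\Delta/8$. At $\theta^*+tx$, the residual of sub-model $z$ has modulus at most $\Delta/4$, and all other residuals have modulus at least $3\Delta/4$. Thus

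$$\mathbb E[1-\alpha_z^t]\le Ce^{-\Delta^2/4}+2e^{-\Delta^2/128}.$$

Substitute this into (11) and use $\delta\le\Delta/8$.

(iii) The function $J$ is smooth in the variables $(\delta_i,\tilde\pi_i)_i$ and the means $(\beta_i^{*\top}\phi)_i$, since the derivatives of its integrand grow polynomially in $w$. By the integral formula above, its expansion in the first group of variables begins with

$$\mathbb E\sum_{i<j}\alpha_i^*\alpha_j^*\big(x^\top(u_i-u_j)\big)^2=x^\top Mx.$$

The remainder is $O(K^{3/2})$, uniformly for bounded means. The other two claims follow from Taylor's formula for $h$ and from $\mathbb E\alpha_i^*=\pi_i^*$.

(iv) Since $v_0^\top u_i=1$ for all $i$, we have $Mv_0=0$ and $v_0^\top\xi=0$. Suppose that $v=((b_i)_i,(c_i)_i)$ satisfies $v^\top\bar u=0$ a.s. under $\nu$. For $\nu$-almost every $\phi$,

$$\sum_i(\pi_i^*\,b_i^\top\phi\,r_i+c_i)\,e^{-r_i^2/2}=0\quad\text{for all }y.$$

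For distinct $t_i$, the functions $e^{t_iy}$ and $ye^{t_iy}$ are linearly independent. Hence $c_i=0$ and $b_i^\top\phi=0$ almost everywhere on $\{\Delta>0\}$, and so $v=0$. Thus $H(\nu)-M(\nu)>0$, that is, $\rho(\nu)<1$.

Finally, if $v^\top\xi=0$ a.s., then $v-(v^\top\mathbb E\bar u)v_0$ is a.s. orthogonal to $\bar u$. It is therefore zero. □

### A.2. Proof of Lemma 4.2

Put $q_{k,i}=\alpha_{k,i}\phi_k^\top A_{k+1,i}^{-1}\phi_k\in[0,1)$. We suppress the index $k$ in $\alpha_i,r_i,\delta_i,\ell_i$. Projection does not increase $V$. Expanding the unprojected update gives

$$\tfrac12\|\tilde\beta_{k+1,i}\|^2_{A_{k+1,i}}\le\tfrac12\|\tilde\beta_{k,i}\|^2_{A_{k,i}}+\alpha_i\big(\delta_ir_i-\tfrac12\delta_i^2\big)+\tfrac12q_{k,i}\alpha_i(r_i-\delta_i)^2.$$

For $k\ge2$, the unprojected weight is at least $\pi_{\min}/2$. Taylor's formula gives

$$k\,h(\pi_{k+1,i},\pi_i^*)\le(k-1)h(\pi_{k,i},\pi_i^*)+\alpha_i\log(\pi_{k,i}/\pi_i^*)-\tilde\pi_{k,i}+C/k.$$

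With $X_k=\sum_i(\alpha_i\ell_i-\tilde\pi_{k,i})$ and Lemma 4.1(i), we obtain

$$V_{k+1}\le V_k+X_k+C\sum_iq_{k,i}(1+K_k+w_{k+1}^2)+C/k.\tag{12}$$

Write $K_k'=K_k\mathbb I_{\{K_k>\Lambda\}}$. The sums below run over $k\le n$, and $C$ does not depend on $\Lambda$.

**Step 1: The term $X_k$.** For fixed $\theta$ and $\phi$,

$$\mathbb E\sum_i\alpha_i^*\ell_i=\mathbb E\ell_z=-K+\sum_i\tilde\pi_i.$$

Hence $\mathbb E[X_k|\mathcal F_k]=J_k-K_k$. By Lemma 4.1(i), $|X_k|\le C(K_k+\sqrt{K_k}(1+|w_{k+1}|))$.

On $\{K_k\le\Lambda\}$, the conditional variance of $X_k$ is at most $C\Lambda K_k$. On $\{K_k>\Lambda\}$, we have $X_k\le C(K_k'+\sqrt{K_k'}\,|w_{k+1}|)$. Applying (5) to both parts, and using $J_k\ge0$ and $\sqrt{K_k'}\le K_k'$, we get

$$\sum X_k\le\sum(J_k-K_k+CK_k')+o\Big(\sum K_k\Big)+O(1).$$

**Step 2: The gain terms.** Since $q_{k,i}=1-\det A_{k,i}/\det A_{k+1,i}$,

$$\sum q_{k,i}\le\log\frac{\det A_{n+1,i}}{\det A_{1,i}}=O\Big(\log\big(n+\textstyle\sum\|\phi_k\|^2\big)\Big).$$

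Also $q_{k,i}K_k\le\Lambda q_{k,i}+K_k'$.

The term $q_{k,i}w_{k+1}^2$ needs more care, because $q_{k,i}$ depends on the noise. Define the $\mathcal F_k$-measurable quantity

$$\bar q_{k,i}=\frac{\phi_k^\top A_{k,i}^{-1}\phi_k}{1+\phi_k^\top A_{k,i}^{-1}\phi_k}.$$

Then $\alpha_{k,i}\bar q_{k,i}\le q_{k,i}\le\bar q_{k,i}\le1$. By (5), $\sum q_{k,i}w_{k+1}^2\le2\sum\bar q_{k,i}+O(1)$.

On $\{K_k\le\Lambda\}$, Lemma 4.1(i) gives $\mathbb E[\alpha_{k,i}|\mathcal F_k]\ge c_\Lambda>0$. Applying (5) to $\alpha_{k,i}\bar q_{k,i}\mathbb I_{\{K_k\le\Lambda\}}$, we find

$$\sum\bar q_{k,i}\le\frac2{c_\Lambda}\sum q_{k,i}+\sum K_k'+O(1).$$

Summing (12) and inserting these bounds proves the lemma. □

### A.3. Proof of Lemma 4.3

**Step 1: An exact recursion.** Let $g_k(\theta)=\sum_i\alpha_i(\theta)u_i-(0,\mathbf 1)$, evaluated on sample $k$. If $\theta_{k+1}$ is interior to $\Theta$, the projection was inactive, and direct substitution gives

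$$S_{k+1}=S_k+g_k(\theta_k).\tag{13}$$

Put $\xi_k=g_k(\theta^*)$ and $\Gamma_k=\nabla g_k(\theta^*)$. Given $\mathcal F_k$, their means are $0$ and $M(\phi_k)$. From $\nabla\alpha_i=\alpha_i(\nabla\ell_i-\sum_j\alpha_j\nabla\ell_j)$ and Lemma 4.1(i),

$$\|\nabla\alpha_i\|^2+\|\nabla g_k(\theta)\|\le C(1+\|\phi_k\|)^2\big(1+|w_{k+1}|+\|x\|\|\phi_k\|\big)^2.\tag{14}$$

Young's inequality and (5) now give

$$\sum_{k\le n}\|\Gamma_k\|^{4/3}=O(n),\qquad\sum_{k\le n}\Gamma_k=\int_0^nM(\mu_t)\,dt+o(n).\tag{15}$$

Moreover, for every sequence $\eta_k\to0$,

$$\sum_{k\le n}\ \sup_{\theta\in\Theta,\ \|x\|\le\eta_k}\|\nabla g_k(\theta)-\Gamma_k\|=o(n).\tag{16}$$

To see this, use uniform continuity for the terms with $\|\phi_k\|+|w_{k+1}|\le R$. By (14), each remaining term is at most

$$C(1+\|\phi_k\|)^2(1+|w_{k+1}|)^2+C\eta_k^2(1+\|\phi_k\|)^4.$$

The second part sums to $o(n)$. The first has bounded averages of its $4/3$ power, so its average over these terms tends to zero as $R\to\infty$.

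On $\{\theta_n\to\theta^*\}$, relation (7), Lemma 4.1(iii) and truncation give

$$\mathcal A_n=\mathsf H(n)+o(n).\tag{17}$$

In particular, $\|S_n\|\asymp n\|x_n\|$. Put $B_k=\Gamma_k\mathsf H(k)^{-1}$. By (13) and (15)–(17), for large $k$,

$$S_{k+1}=(I+B_k')S_k+\xi_k,\qquad\sum_{N\le k<TN}\|B_k'-B_k\|\to0,\qquad\sum_{N\le k<TN}\|B_k\|=O(1).\tag{18}$$

**Step 2: Averaging the products.** We claim that

$$\prod_{N\le k<TN}(I+B_k)-\Phi(TN,N)\to0\quad\text{a.s.}\tag{19}$$

Split $[N,TN)$ into $l$ windows of equal length, up to rounding. By (15) and Hölder's inequality, $\sum\|B_k\|=O(l^{-1/4})$ on each window. Replacing each window's product by $I+\sum B_k$ therefore costs $O(l^{-1/4})$ in total. Freezing $\mathsf H(k)^{-1}$ at the left endpoints costs $O(1/l)$.

The same approximations apply to $\Phi$. For fixed $l$, the two resulting products differ by $o(1)$, by (15). Letting $l\to\infty$ proves (19).

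By telescoping, a perturbation of the factors with total norm $\epsilon\le1$ changes such a product by $O(\epsilon)$. So (19) also holds for $B_k'$.

**Step 3: The noise.** By Lemma 4.1(i), $\|\xi_k\|\le C(1+\|\phi_k\|)(1+|w_{k+1}|)$. For each coordinate $\xi_k'$ of $\xi_k$ and each real $t$, the process

$$\exp\sum_{k\le n}\big(t\xi_k'-Ct^2(1+\|\phi_k\|)^2\big)$$

is thus a supermartingale. Apply the maximal inequality at level $j^2$ with $t=\pm\sqrt{2^{-j}\log j}$, and then the Borel–Cantelli lemma. This gives $\sum_{k\le n}\xi_k=O(b_n)$.

Subtracting $\sum_{N\le t<k}\xi_t$ from $S_k$ in (18) leaves a forcing term of total norm $O(b_N)$ on $[N,TN)$. The two displayed bounds of the lemma follow.

Finally, the coordinate $\alpha_1^*/\pi_1^*-1$ of $\xi_k$ is bounded. By Lemma 4.1(iv), its conditional variances sum to $s_n^2\asymp n$. For bounded martingale differences with $s_n\to\infty$, the partial sums divided by $\sqrt{2s_n^2\log\log s_n^2}$ have upper limit $1$ (Stout, 1970). If $S_n=o(b_n)$, summing (18) would give $\sum_{k\le n}\xi_k=o(b_n)$, a contradiction. □

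### A.4. Proof of Lemma 4.4

Condition on the regressors. The algorithm is then a function of the i.i.d. sequence $\omega=(\omega_k)$, where $\omega_k=(z_k,w_{k+1})$. Suppose that the event in the lemma has positive probability.

By Egorov's theorem, it has a subset of positive probability on which $\|x_k\|\le\eta_k$, for a deterministic positive sequence $\eta_k\downarrow0$. A second application gives a subset $\Omega_0$ of positive probability on which $S_n=O(n^\gamma)$, $\sum_{k\le n}w_{k+1}^4=O(n)$, (15)–(17) and (19) all hold uniformly.

**Step 1: Resampling one observation.** Let $Q$ be the spectral projection of $\Phi(T,1)$ for its eigenvalues of maximal modulus. Since $v_0^\top\Phi(T,1)=v_0^\top$ and $\gamma_*>0$, the range of $Q$ lies in $v_0^\perp$.

By Lemma 4.1(iv), the values of $\xi$ for $\phi\in\operatorname{supp}\mu_1$ span $v_0^\perp$. So for some $\phi^\circ\in\operatorname{supp}\mu_1$, the centred variable $Q\xi(\phi^\circ,\cdot)$ is not constant. Hence there is a compact set $\mathcal K$ of pairs of noise values, with positive product measure $p_0$, on which the two values of $Q\xi(\phi^\circ,\cdot)$ differ.

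By log-periodicity, there are integers $N_j$ with $N_j/T^j\to1$ and $\phi_{N_j-1}\to\phi^\circ$. Write $N=N_j$. Let $\omega'$ be $\omega$ with coordinate $N-1$ replaced by an independent copy. Approximating $\Omega_0$ by events that depend on finitely many coordinates, we get

$$\mathbb P\big(\omega,\omega'\in\Omega_0,\ (\omega_{N-1},\omega'_{N-1})\in\mathcal K\big)\to\mathbb P(\Omega_0)\,p_0>0.$$

For each large $j$, fix such a pair. Primes refer to the run on $\omega'$.

**Step 2: The difference of the two runs.** Put

$$Y_k=\big(S_k-S_k',\ \sqrt{\eta_N}\,(\mathcal A_k-\mathcal A_k')\big).$$

For $k\ge N$, the two runs receive the same data, and their projections are inactive. We have

$$x_k-x_k'=\mathcal A_k^{-1}\big[(S_k-S_k')-(\mathcal A_k-\mathcal A_k')x_k'\big].$$

The increment of $S_k-S_k'$ is $g_k(\theta_k)-g_k(\theta_k')$. By (14), the increment of $\mathcal A_k-\mathcal A_k'$ has norm at most $C(1+\|\phi_k\|^4+w_{k+1}^4)\|x_k-x_k'\|$.

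Writing both increments as integrals of derivatives gives a linear recursion $Y_{k+1}=(I+\hat B_k)Y_k$. On each interval $[n,Tn)$ with $n\ge N$, the upper-left blocks of $\hat B_k$ differ from $B_k$ by $o(1)$ in total, by (15)–(17). The other three blocks have total norm $O(\sqrt{\eta_N})$. By (19) and $N_j/T^j\to1$,

$$Y_{NT^{l+1}}=(\hat\Phi+o(1))\,Y_{NT^l},\qquad\hat\Phi=\operatorname{diag}(\Phi(T,1),I),\tag{20}$$

uniformly in $l\ge0$ as $j\to\infty$.

**Step 3: An invariant cone.** Write $Y=Y^++Y^-$, where $Y^+=\operatorname{diag}(Q,0)Y$. Choose norms on the two invariant subspaces such that

$$|\hat\Phi Y^+|\ge a|Y^+|,\qquad|\hat\Phi Y^-|\le b|Y^-|,\qquad a>\max(b,T^\gamma).$$

The two runs have the same state at time $N-1$. By (13),

$$Y_N=\big(\xi(\phi^\circ,\omega_{N-1})-\xi(\phi^\circ,\omega'_{N-1}),\ 0\big)+o(1).$$

By compactness of $\mathcal K$, $Y_N$ is a nonzero vector in the cone $\{|Y^+|\ge\tau|Y^-|\}$, for some $\tau>0$ independent of $j$.

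For large $j$, every matrix in (20) preserves this cone and multiplies $|Y^+|$ there by at least a fixed $a'>T^\gamma$. Therefore $\|S_{NT^l}-S'_{NT^l}\|\ge c\,(a')^l$ for all $l$. This contradicts the bounds $S_n=O(n^\gamma)$ and $S_n'=O(n^\gamma)$. □

### A.5. Proof of Lemma 4.5

By the fourth-moment bound, $\sum_{k\le n}K_k=O(n)$ and $\sum_{k\le n}K_k\mathbb I_{\{K_k>\Lambda\}}=O(n)/\Lambda$. Letting $\epsilon\to0$ and $\Lambda\to\infty$ in Lemma 4.2 gives (9).

For a large enough integer $R$, the regressors with $\|\phi_k\|\le R$ are persistently exciting on their own. For them, $\mathbb E[\alpha_{k,i}|\mathcal F_k]\ge c_R>0$ by Lemma 4.1(i). Applying (5) for every integer $R$, we get $A_{n,i}\ge cnI$ for large $n$. Hence $V_n\ge cn\|x_n\|^2$.

Either projection is nonexpansive in its own norm, so

$$\|\beta_{k+1,i}-\beta_{k,i}\|\le\frac{\alpha_{k,i}|r_i-\delta_i|\,\|\phi_k\|}{\lambda_{\min}(A_{k+1,i})}.$$

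With Lemma 4.1(i), this gives $\|\theta_{k+1}-\theta_k\|=O((1+\|\phi_k\|^2+w_{k+1}^2)/k)$. By the Cauchy–Schwarz inequality, $\theta_k$ moves by $O(\sqrt a)$ on each sufficiently late window $[n,(1+a)n)$, for $a\le1$.

Fix $\eta>0$, and choose $R$ so that

$$\sum_{k\le n}(1+\|\phi_k\|^2)\,\mathbb I_{\{\|\phi_k\|>R\}}\le\eta n.$$

Partition time at the points $n_{j+1}=\lceil(1+a)n_j\rceil$. By uniform continuity, if $a$ is small, there is a finite set $\Theta_0\subset\Theta$ with the following property. For each late window, some $\vartheta_j\in\Theta_0$ satisfies $|F(\theta_k,\phi)-F(\vartheta_j,\phi)|\le\eta$ for all $k$ in the window and all $\|\phi\|\le R$.

By (2) and the finiteness of $\Theta_0$, the sum of $F(\vartheta_j,\phi_k)$ over window $j$ is at most $o(n_j)$. The last, incomplete window contributes $O(\sqrt a\,n)$. Thus

$$\limsup_n\frac1n\sum_{k\le n}F(\theta_k,\phi_k)\le C(\eta+\sqrt a).$$

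Let $a\to0$ and then $\eta\to0$. Under Assumption 2.4, both functions $\pm(F(\theta,\phi)-F(\theta,\mu))$ satisfy (2), which proves the remaining claim. □
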